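# NONPARAMETRIC REGRESSION WITH VALIDATION DATA AND NO ERROR MODEL: IDENTIFIABILITY AND GENERIC MINIMAX EXPONENTS ON SMOOTH CONVEX SUPPORTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies nonparametric regression on a mismeasured covariate when validation data are available and no error model links the true and surrogate covariates. Their joint density is assumed to be smooth and positive on an unknown compact convex set with a smooth, positively curved boundary. For an open dense set of such laws, we compute a number $\sigma^*$ from the closed polygons with horizontal and vertical sides that are inscribed in the support. Suppose that the regression function has Hölder smoothness $s\ge1$, the regression errors are conditionally centered and subexponential, and the validation size is at least proportional to the primary size $N$. For a residual set of laws, the minimax mean integrated squared error is then $N^{-2(s-\sigma^*_+)_+/(2s+3)+o(1)}$. The exponent is attained without knowledge of the law. Identifiability holds on one nonempty open set of laws and fails on another. On the first set it can be confirmed by a consistent test, within any compact class of laws.

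**Key words and phrases:** Chess billiard, completeness, instrumental variables, measurement error, minimax rate, validation sample.

## 1. Introduction

The attraction of a validation sample is that the relation between a true covariate $t$ and its surrogate $\tilde t$ can be observed instead of modeled. Du, Zou and Wang (2011) used this idea to estimate a nonparametric regression function. Their construction does retain one structural assumption: the residual $t-E[t|\tilde t]$ is independent of $E[t|\tilde t]$. This reduces the problem to the Berkson deconvolution of Delaigle, Hall and Qiu (2006). They also take densities to be compactly supported and bounded away from zero. We keep a condition of the latter kind, for the joint density, and ask what validation data can achieve when the independence assumptions are dropped.

The resulting problem is a two-sample form of nonparametric instrumental regression (Newey and Powell (2003)). Its minimax theory, in Hall and Horowitz (2005), Chen and Reiss (2011) and Chen and Christensen (2018), starts from two assumptions: the conditional expectation operator is injective (completeness), and its degree of ill-posedness is given. Hu and Shiu (2018) gave sufficient conditions for completeness, and Andrews (2017) showed that it is generic in certain classes of distributions. Canay, Santos and Shaikh (2013) showed that, under standard restrictions, it admits no nontrivial test. Freyberger (2017) therefore tested whether the identified set is small. For the class considered here, we derive identifiability and the rate from the joint law itself, and we can test exact identifiability.

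The data are a primary sample $\{(Y_i,\tilde t_i)\}_{i=1}^N$ and an independent validation sample $\{(t_j,\tilde t_j)\}_{j=N+1}^{N+n}$, where

$$Y=m(t)+\varepsilon,\qquad E[\varepsilon|t,\tilde t]=0. \tag{1.1}$$

The pair $(t,\tilde t)$ has a smooth positive density on a compact convex set $D$ with a smooth, positively curved boundary. Both the density and $D$ are unknown.

The answer depends on a path that crosses $D$ horizontally, then vertically, and so on, turning each time it meets the boundary. For an open dense set of supports, at least one and only finitely many of these paths close up. Each closed path has an index, given by the density and the boundary slopes at its vertices. If the smoothness $s$ is below every index, then $m$ is not identifiable, and no small change in the law repairs this. If $s$ is above a threshold $\sigma^*$ formed from the indices, then $m$ is generically identifiable, with the polynomial rate in the abstract. When there is only one closed path, the two thresholds coincide.

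These paths form the *chess billiard*. John (1941) used it to study the Dirichlet problem for the wave equation; see also Nogueira and Troubetzkoy (2020). The closest analytic work is that of Dyatlov, Wang and Zworski (2021) on internal waves. We borrow their hyperbolicity condition, and our Lemma 2 is an elementary weighted estimate of the Lasota–Yorke type that they use. The idea that weights at periodic points govern one-sided invertibility is classical for functional equations (Antonevich (1996)). We are not aware of an earlier use of these dynamics for identifiability or minimax rates in regression.

Section 2 defines the indices and the estimator, and states the results. Section 3 works out examples, and Section 4 lists what remains open. All theorems are proved in the Appendix.

## 2. Methodology

Write $(x,w)$ for a value of $(t,\tilde t)$, and $f_t$, $f_{\tilde t}$ for the marginal densities. Let $p$ be the joint density and $[a(w),b(w)]$ the horizontal chord of $D$ at height $w$. Then (1.1) gives

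$$f_{\tilde t}(w)E[Y|\tilde t=w]=\int_{a(w)}^{b(w)}m(x)p(x,w)\,dx. \tag{2.1}$$

Up to a smoother term, the derivative of (2.1) relates $m(a(w))$ to $m(b(w))$. Information about $m$ thus passes along horizontal chords. It also passes along vertical chords, on which $m(x)$ is constant.

### 2.1. Closed paths and their indices

Let $\mathcal P$ be the set of pairs $P=(D,p)$ in which $D$ is compact and convex with a $C^\infty$ boundary of positive curvature, and $p$ is a positive $C^\infty$ function on $\mathbb R^2$. The pair stands for the law whose density is proportional to $p$ on $D$ and zero elsewhere. We give $\mathcal P$ the $C^\infty$ topology for the support function of $D$ and the local $C^\infty$ topology for $p$. It is a Baire space, so a *residual* set, one containing a countable intersection of open dense sets, is dense.

For $z\in\partial D$, let $Hz$ and $Vz$ be the other ends of the horizontal and vertical chords through $z$. The billiard map $B=V\circ H$ is an orientation-preserving diffeomorphism of $\partial D$. Its periodic points, if there are any, have a common minimal period $q$. Call $P$ *hyperbolic* if periodic points exist and $\lambda(e)=(B^q)'(e)\ne1$ at every periodic point $e$.

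In that case there are finitely many periodic points. They cut $\partial D$ into open arcs, which we call *gaps*. On each gap, $B^q$ moves points from a repelling end ($\lambda>1$) toward an attracting end ($\lambda<1$). Since $HBH=VBV=B^{-1}$, the maps $H$ and $V$ permute the periodic points and replace $\lambda$ by $1/\lambda$. In particular, the four points with a horizontal or vertical tangent are not periodic.

A periodic point $e$ starts a closed path with vertices $z_{2j}=B^je$ and $z_{2j+1}=HB^je$, $0\le j<q$. Let $\gamma(z)=|dw/dx|$ be the absolute slope of $\partial D$ at $z$. The *index* of the path is

$$\sigma(e)=\frac{\sum_{j=0}^{2q-1}(-1)^j\log p(z_j)}{\sum_{j=0}^{2q-1}(-1)^j\log\gamma(z_j)}-1. \tag{2.2}$$

The denominator equals $\log\lambda(e)\ne0$, as shown in the Appendix. Starting at another vertex multiplies both sums by the same sign, so all vertices of a path have the same index. Put

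$$\sigma_{\min}=\min_e\sigma(e),\qquad \sigma^*=\max_{\text{gaps }(e,e')}\min\{\sigma(e),\sigma(e')\}. \tag{2.3}$$

**Remark 1.** If the path is a rectangle, the numerator in (2.2) is the log odds ratio of the density at its four corners. The index is the power for which a function behaving like $|x-x_j|^{\sigma}$, near the abscissas $x_j$ of the vertices, can cancel to leading order in the derivative of (2.1).

### 2.2. Estimating $m$

For $s=k+\alpha$ with $k$ an integer and $0<\alpha\le1$, let $\|g\|_s$ be the sum of $\sup|g^{(j)}|$, $j\le k$, and the $\alpha$-Hölder constant of $g^{(k)}$. Denote the corresponding space by $\mathcal C^s$. Let $\nu=N^{-1}\log N$, and let $\widehat\pi(I)$ be the fraction of validation surrogates in the interval $I$. Define

$$\Delta(g)=\sup_I\frac{\left|N^{-1}\sum_{i\le N}Y_i1\{\tilde t_i\in I\}-n^{-1}\sum_{j>N}g(t_j)1\{\tilde t_j\in I\}\right|}{\{\widehat\pi(I)+\nu\}^{1/2}}. \tag{2.4}$$

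Given $s$ and $\Lambda$, the estimator $\widehat m$ is any measurable minimizer of $\Delta(g)$ over functions on $\mathbb R$ with $\|g\|_s\le\Lambda$.

**Remark 2.** This convex problem combines minimum distance over a compact class (Newey and Powell (2003)) with a multiscale residual criterion (cf. Davies and Kovac (2001)). It requires no estimate of $D$, $p$ or the closed paths.

### 2.3. Main results

We work under the following conditions.

(C1) The two samples are independent, each is i.i.d., and $(t,\tilde t)$ has the same law $P\in\mathcal P$ in both.

(C2) $\|m\|_s\le\Lambda$, where $s\ge1$ and $\Lambda>0$.

(C3) Model (1.1) holds, and $E[\exp(|Y|/\Lambda)|t,\tilde t]\le3$.

(C4) $N=O(n)$.

Let $\mathcal N_s$ be the space of $\mathcal C^s$ functions $g$ on the support of $t$ with $E[g(t)|\tilde t]=0$. Then $m$ is identifiable throughout (C2)–(C3) if and only if $\mathcal N_s=\{0\}$. For necessity, take $Y\in\{-\Lambda,\Lambda\}$ and compare $m=0$ with a small element of $\mathcal N_s$.

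Rescale both marginal supports to $[-1,1]$, and let $r>0$ be a non-integer. Call a hyperbolic law *$r$-regular* if $r>\sigma^*$, $r$ is not an index, and

$$g(\cos\theta)\sin\theta\in\mathcal C^r\ \text{ and }\ E[g(t)|\tilde t]=0\quad\text{imply}\quad g=0.$$

Call it *regular* if it is $r$-regular for every rational non-integer $r>\sigma^*_+=\max(\sigma^*,0)$. Let $\mathcal G_s$ be the set of laws that are $r$-regular for some $r<s$.

**Theorem 1.** *Let $s\ge1$.*

(i) *The hyperbolic laws form an open dense subset of $\mathcal P$, on which $\sigma_{\min}$ and $\sigma^*$ are continuous. The regular laws form a residual subset.*

(ii) *If $P$ is hyperbolic and $s<\sigma_{\min}$, then $\mathcal N_s$ is infinite-dimensional.*

(iii) *If $P$ is hyperbolic and $s>\sigma^*$, then $\mathcal N_s$ is finite-dimensional. The set $\mathcal G_s$ is open and is dense among these laws, and $\mathcal N_s=\{0\}$ on $\mathcal G_s$.*

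For an estimator $\widetilde m$, let $\mathcal R(\widetilde m,P)$ be the supremum of $E\int(\widetilde m-m)^2f_t$ over all conditional laws of $Y$ that satisfy (C2) and (C3). Let $\mathcal R_N(P)$ be its infimum over all estimators, including those that use knowledge of $P$.

**Theorem 2.** *Suppose Conditions* (C1)–(C4) *hold and $P$ is $r$-regular, with $r<s$. Then, uniformly in a neighborhood of $P$,*

$$\mathcal R(\widehat m,P)\le C\left(\frac{\log N}{N}\right)^{2(s-r)/(2s+3)}.$$

The loss of $\sigma^*$ derivatives in this bound cannot be avoided.

**Theorem 3.** *Suppose Conditions* (C1)–(C4) *hold and $P$ is hyperbolic. Put*

$$\rho=\begin{cases}\dfrac{2s}{2s+3},&\sigma^*\le0,\\[2mm] \dfrac{2(s-\sigma^*)}{2s+3},&0<\sigma^*<s,\\[2mm] 0,&\sigma^*\ge s.\end{cases} \tag{2.5}$$

*Then $\mathcal R_N(P)\ge N^{-\rho-o(1)}$. If $P$ is regular, or if $\sigma^*\ge s$, then both $\mathcal R_N(P)$ and $\mathcal R(\widehat m,P)$ equal $N^{-\rho+o(1)}$.*

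**Remark 3.** The first line of (2.5) is the exponent for inverting one integration. As a function of $s$, the second line is not of the usual form $2s/(2s+2a+1)$ for any degree of ill-posedness $a$. Among regular laws, the exponent depends on the density only through its values at finitely many boundary points.

### 2.4. Testing identifiability

Let $\mathcal K$ be a compact subset of $\mathcal P$. The null hypothesis $\mathcal K_0$ consists of the laws in $\mathcal K$ with $\mathcal N_s\ne\{0\}$. Let $P_n$ be the empirical law of the validation sample. Reject the null when

$$\inf_{P'\in\mathcal K_0}\ \sup_O|P_n(O)-P'(O)|>n^{-1/3},$$

where $O$ ranges over rectangles with sides parallel to the axes.

**Corollary 1.** *The size of this test tends to zero, and its power tends to one at every $P\in\mathcal G_s$.*

**Remark 4.** The shape of the support matters here. On a rectangular support, polynomial densities are dense in $C^\infty$ and give operators of finite rank. Every law is then a limit of laws under which $m$ is not identifiable.

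## 3. Examples

**Example 1.** Let $p(x,w)=p_1(x)p_2(w)$ on a hyperbolic support; the uniform law is a special case. Every index is $-1$. If $E[g(t)|\tilde t]=0$, a primitive of $gp_1$, viewed on $\partial D$, is continuous and invariant under $H$ and $V$. It is therefore constant on each closed gap, so $g=0$. Hence the law is regular and $\rho=2s/(2s+3)$.

**Example 2.** Let $D$ be the slightly deformed disc bounded by

$$x=\cos\psi(\varphi),\qquad w=\cos\varphi,\qquad \psi(\varphi)=\varphi+\frac\pi2-\frac{\cos2\varphi}{20},$$

and let $p(x,w)=1+\beta(x+w)^2$ with $\beta\ge0$. In the coordinate $\theta=\psi(\varphi)$ we have $B(\theta)=\theta-\pi+\cos(2\varphi)/10$, and $B$ commutes with the half turn. The periodic points are therefore the four zeros of $\cos2\varphi$. The only closed path is the square with vertices $(\pm2^{-1/2},\pm2^{-1/2})$. At its upper right vertex $\lambda=(11/9)^2$, so

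$$\sigma_{\min}=\sigma^*=\frac{\log(1+2\beta)}{\log(11/9)}-1.$$

For $\beta=1/2$ this is about $2.45$. A twice differentiable regression function is then not identifiable, under this law or any law near it.

For all but countably many $\beta$ the law is regular, so (2.5) is its exact exponent. To see this, fix a rational non-integer $r>0$. The operator (A.1) below is affine in $\beta$. By Lemma 2 it is semi-Fredholm on the interval of $\beta$ for which $\sigma^*<r$. The nullity of such a family is constant on a punctured neighborhood of each point (Kato (1966, Theorem IV.5.31)), and it is zero near $\beta=0$ by Example 1 and Lemma 2. It is thus zero off a discrete subset of the interval. This one family therefore realizes all but countably many exponents in $(0,2s/(2s+3)]$.

**Example 3.** For the uniform law on the ellipse $\psi(\varphi)=\varphi+\alpha$, $0<\alpha<\pi$, the map $B$ is a rotation and is not hyperbolic. The operator (A.1) sends $\sin l\theta$ to a constant times $l^{-1}\sin(l\alpha)\sin l\varphi$, a formula familiar in tomography (Logan and Shepp (1975)). Thus $m$ is identifiable exactly when $\alpha/\pi$ is irrational.

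## 4. Discussion

The model of Du, Zou and Wang (2011), with the residual independent of $\tilde t$, has a band with flat ends as its support and so lies outside $\mathcal P$. The present results complement theirs. With a rounded support, the boundary generically gives a polynomial rate whenever $s>\sigma^*$, with no assumption of independence.

Several questions remain. Theorem 3 determines the exponent but not the subpolynomial factor. Our genericity statements are topological, and rates for non-hyperbolic supports are not determined; Example 3 suggests that they involve Diophantine approximation. The negative results use binary responses, which (1.1) permits, and do not cover the smaller model in which $\varepsilon$ is independent of $(t,\tilde t)$. Finally, $\widehat m$ adapts to $\sigma^*$ but uses $s$ and $\Lambda$, and we have not studied its finite sample behavior.

## Appendix: Proofs of Theorems

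Throughout, $C$ and $c_0$ are generic positive constants, $\vartheta$ is a generic constant in $(0,1)$, and $|u|_k=\max_{j\le k}\sup|u^{(j)}|$. We rescale both marginal supports to $[-1,1]$ and normalize $p$ to have integral one on $D$. This affects only constants.

By positive curvature and the Morse lemma, $\partial D$ has smooth counterclockwise coordinates $\theta,\varphi\in\mathbb R/2\pi\mathbb Z$ with $x=\cos\theta$ and $w=\cos\varphi$. They are related by a diffeomorphism $\theta=\psi(\varphi)$ that depends continuously on $D$. We label boundary points by $\theta$, so that

$$V\theta=-\theta,\qquad H\theta=\psi(-\varphi),\qquad B'(\theta)=\psi'(-\varphi)/\psi'(\varphi).$$

For a continuous odd function $u$ on the circle, define the odd periodic function

$$Au(\varphi)=\int_{\psi(-\varphi)}^{\psi(\varphi)}u(z)\,p(\cos z,\cos\varphi)\,dz. \tag{A.1}$$

Let $u_g(\theta)=g(\cos\theta)\sin\theta$. Substituting $x=\cos z$ shows that $Au_g(\varphi)=f_{\tilde t}(\cos\varphi)E[g(t)|\tilde t=\cos\varphi]$ for $0<\varphi<\pi$. Positive curvature gives $f_t(\cos\theta)\asymp|\sin\theta|$ and $f_{\tilde t}(\cos\varphi)\asymp|\sin\varphi|$. Hence

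$$E[g^2(t)]\asymp\|u_g\|_{L^2}^2,\qquad E\{E[g(t)|\tilde t]^2\}\asymp\|Au_g\|_{L^2}^2. \tag{A.2}$$

For even $\Psi\in C^1$, integration by parts in (A.1) gives

$$\|A(\Psi')\|_{L^2}\le C\|\Psi\|_{L^2}. \tag{A.3}$$

Write $p(\theta)$ for the boundary value of $p$, and set

$$c(\theta)=B'(\theta)\frac{p(H\theta)}{p(\theta)},\qquad Su=c\cdot u\circ H,\qquad Ju=u\circ V,\qquad Tu=SJu=c\cdot u\circ B.$$

Then $S^2=J^2=1$. Differentiating (A.1) gives, for odd $u$,

$$Lu(\theta):=\frac{(Au)'(\varphi)}{\psi'(\varphi)p(\theta)}=(u+Su+Ru)(\theta)=(u-Tu+Ru)(\theta), \tag{A.4}$$

where $Ru(\theta)=\int_{H\theta}^{\theta}u(z)\kappa(z,\theta)\,dz$, and $\kappa$ is smooth, periodic, and even in $z$. Thus $|Ru|_{k+1}\le C|u|_k$, and $A$ is bounded from the odd functions in $\mathcal C^r$ to $\mathcal C^{r+1}$. Since $(Au)'$ is even, $SLu=Lu$, and hence $SRu=Ru$.

For hyperbolic $P$, put $F=B^q$ and write $T^qu=c_q\cdot u\circ F$. Differentiating $w(H\theta)=w(\theta)$ gives $\gamma(H\theta)|\sin B\theta|B'(\theta)=\gamma(\theta)|\sin\theta|$. The sines cancel in the product over a periodic orbit, so the denominator of (2.2) is $\log\lambda(e)$. It follows that

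$$c_q(e)=\lambda(e)^{-\sigma(e)}. \tag{A.5}$$

We use repeatedly that an orientation-reversing homeomorphism of the circle has exactly two fixed points.

**Lemma 1.** *The hyperbolic laws are open and dense, and $\sigma_{\min}$ and $\sigma^*$ are continuous on them.*

**Proof.** Simple fixed points of $B^q$ persist and move continuously under perturbation, and no others appear. This gives openness and continuity.

For density we use the standard monotone-family argument (cf. Dyatlov, Wang and Zworski (2021, Lemma 2.7)). Any small smooth change of $\psi$ defines a nearby positively curved boundary. Replacing $\psi$ by $\psi+\tau$ replaces $B$ by a map conjugate to $B_\tau=B-2\tau$. The rotation number is continuous in $\tau$ and strictly monotone at irrational values (Katok and Hasselblatt (1995, Section 11.1)). We may therefore assume that it is a rational number $j/q$.

If $B^q$ is the identity, choose a closed path with $2q$ distinct vertices. Change $\psi$ near one vertex so that its value there is kept and its derivative is altered. This changes $\lambda$, so we may also assume that $B^q$ is not the identity.

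In terms of lifts, $B^q(\theta)-\theta-2\pi j$ now has a zero and is not identically zero. For all small $\tau$ of a suitable sign, $B_\tau^q(\theta)-\theta-2\pi j$ takes both signs. Its $\tau$-derivative is at most $-2$, so its zero set is a smooth graph $\tau=\tau(\theta)$. By Sard's theorem, all its zeros in $\theta$ are simple for almost every $\tau$. ∎

**Lemma 2.** *Let $P$ be hyperbolic. Let $r=k+\alpha$, with $k\ge0$ an integer and $0<\alpha<1$, exceed $\sigma^*$ and differ from every index. Then, uniformly in a neighborhood of $P$,*

$$\|u\|_r\le C(\|Au\|_{r+1}+|u|_k)\quad\text{for odd }u\in\mathcal C^r. \tag{A.6}$$

*On these functions $A$ has a finite-dimensional kernel and closed range in $\mathcal C^{r+1}$. If $P$ is $r$-regular, then $\|u\|_r\le C\|Au\|_{r+1}$ uniformly in a neighborhood of $P$, and all laws in that neighborhood are $r$-regular.*

**Proof.** Let $\Theta=\|Au\|_{r+1}+|u|_k$ and $v=u^{(k)}$. By (A.4) and $1-T^q=(1+T+\cdots+T^{q-1})(1-T)$, we have $\|u-T^qu\|_r\le C\Theta$. Differentiating $k$ times shows that $v-c_q(F')^kv\circ F$ has $\alpha$-Hölder constant at most $C\Theta$.

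Fix a closed gap $I$. For $y\ne z$ in $I$, put $Q(y,z)=\{v(y)-v(z)\}/|y-z|^\alpha$, and let $Q^*=\sup|Q|<\infty$. Then

$$|Q(y,z)-a(y,z)Q(Fy,Fz)|\le C\Theta,\qquad a(y,z)=c_q(y)F'(y)^k\left|\frac{Fy-Fz}{y-z}\right|^\alpha. \tag{A.7}$$

The function $a$ extends to a positive continuous function on $I^2$. By (A.5), $a(e,e)=\lambda(e)^{r-\sigma(e)}\neq1$ at either end $e$.

Since $r>\sigma^*$, one end $e$ has $\sigma(e)<r$. Rewriting (A.7) for $F^{-1}$ if necessary, we may take $e$ to be attracting, so that $a(e,e)<1$. Choose a neighborhood $I_1$ of $e$ in $I$ with $FI_1\subset I_1$ and $a\le\vartheta$ on $I_1^2$. Taking suprema in (A.7) gives $|Q|\le C\Theta$ on $I_1^2$. Finitely many further applications of (A.7) extend this bound to $I_2^2$, for any fixed closed subinterval $I_2$ that omits the other end $e'$.

Choose a neighborhood $I_3$ of $e'$ in $I$ with $F^{-1}I_3\subset I_3$, such that either $a\le\vartheta$ or $a\ge1/\vartheta$ on $I_3^2$. Apply (A.7) at $(y,z)$ in the first case and at $(F^{-1}y,F^{-1}z)$ in the second. In both cases $|Q|\le C\Theta+\vartheta Q^*$ on $I_3^2$.

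Take $I_2$ to contain $e$ and to overlap $I_3$. Pairs outside $I_2^2\cup I_3^2$ are at least a fixed distance apart, so $|Q|\le C|u|_k$ for them. Hence $Q^*\le C\Theta+\vartheta Q^*$. Summing over the gaps proves (A.6). All the choices rest on strict inequalities that persist near $P$, so $C$ is locally uniform.

The embedding of $\mathcal C^r$ in $C^k$ is compact, so (A.6) gives the statements on the kernel and the range. Suppose the last inequality of the lemma fails. Then there are $P_j\to P$ and odd $u_j$ with $\|u_j\|_r=1$ and $\|A_ju_j\|_{r+1}\to0$. A subsequence converges in $C^k$ to some $u\in\mathcal C^r$ with $Au=0$, and $u\ne0$ by (A.6). This contradicts $r$-regularity. ∎

**Lemma 3.** *Under the assumptions of Lemma 2, $P$ is a limit of $r$-regular laws.*

**Proof.** Suppose $Au_g=0$ with $0\ne u_g\in\mathcal C^r$. It suffices to lower the dimension of the kernel by an arbitrarily small change of $p$ in the interior of $D$. Such a change leaves the indices unchanged.

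*Step 1.* Let $w_1$ and $w_2$ be the heights of the leftmost and rightmost points of $D$. We claim that $g$ does not vanish identically on the chord at height $w_1$. This is clear if $w_1=w_2$. By symmetry let $w_1<w_2$, so that $b'>0$ on $[w_1,w_2)$.

If the claim fails, let $w^*$ be the largest $w\in[w_1,w_2]$ such that $g=0$ on $(-1,b(w))$. Since $g\ne0$, we have $w^*<w_2$. For $w$ slightly above $w^*$ we have $a(w)<b(w^*)$, and so $\int_{b(w^*)}^{b(w)}g(x)p(x,w)\,dx=0$. Differentiation gives $|g(b(w))|\le C\int_{b(w^*)}^{b(w)}|g|$. By Gronwall's inequality $g$ vanishes beyond $b(w^*)$, a contradiction.

*Step 2.* The gap containing the leftmost point $\theta=\pi$ is reversed by $V$. Its two ends therefore have the same index, which is at most $\sigma^*<r$. Choose $\theta_0=\psi(\varphi_0)$ in this gap, as near to $\pi$ as we wish, with $B^i\theta_0\ne H\theta_0$ for all $i\in\mathbb Z$. This excludes only countably many points.

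Let $\chi\in C_c^\infty(-1,1)$ have $\chi^{(k+1)}(0)\ne0$, and let $f_j$ be the odd extension of $j^{-r-1}\chi(j(\varphi-\varphi_0))$ from $(0,\pi)$. We claim that infinitely many $f_j$ lie outside the range of $A$.

Suppose not. The $f_j$ are bounded in $\mathcal C^{r+1}$ and the range is closed, so $f_j=Au_j$ with $\|u_j\|_r\le C$ for large $j$. Put $\theta_j=\psi(\varphi_0+1/j)$. Along a subsequence, the limits

$$Q_i=\lim_j\frac{u_j^{(k)}(B^i\theta_0)-u_j^{(k)}(B^i\theta_j)}{|B^i\theta_0-B^i\theta_j|^\alpha},\qquad i\in\mathbb Z,$$

exist and are bounded in $i$. By (A.4), $u_j^{(k)}-c(B')^ku_j^{(k)}\circ B$ differs from $(Lu_j)^{(k)}$ by a uniformly Lipschitz function. The function $(Lu_j)^{(k)}$ vanishes at $\theta_j$, and at $\theta_0$ it is asymptotic to a nonzero multiple of $j^{-\alpha}$. For each $i\ne0$ it vanishes near $B^i\theta_0$ when $j$ is large. Therefore

$$Q_i-a_iQ_{i+1}=\omega1\{i=0\},\qquad a_i=c(B^i\theta_0)B'(B^i\theta_0)^r,\qquad\omega\ne0.$$

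By (A.5), $a_1\cdots a_l\to0$ and $a_{-l}\cdots a_{-1}\to\infty$ as $l\to\infty$. Boundedness then forces $Q_1=Q_0=0$, which contradicts $\omega\ne0$.

*Step 3.* By Steps 1 and 2 there is a smooth function $p_1(x)p_2(w)$, supported in a rectangle interior to $D$, such that $\int gp_1=1$ and $p_2(\cos\varphi)=f_j(\varphi)$ on $(0,\pi)$ for some $f_j$ outside the range of $A$. Let $A_1$ be the operator (A.1) with this function in place of $p$. Then $A_1u_g=f_j$. Hence

$$Z=\{u\in\ker A:\ A_1u\in\operatorname{ran}A\}$$

is a proper subspace of $\ker A$. Let $Z'$ be a closed complement of $Z$ in the odd part of $\mathcal C^r$.

For small $\tau\ne0$, $A+\tau A_1$ is injective on $Z'$. Otherwise there are unit vectors $v_l\in Z'$ and nonzero $\tau_l\to0$ with $Av_l=-\tau_lA_1v_l$. By (A.6), a subsequence converges in $\mathcal C^r$ to a unit vector $v\in Z'\cap\ker A$. Each $A_1v_l$ lies in the closed range of $A$, so $v\in Z$, which is impossible. Thus the kernel for $p+\tau p_1p_2$ has dimension at most $\dim Z<\dim\ker A$. ∎

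For the negative results, let $P$ be hyperbolic and let $d(\theta)$ be the distance from $\theta$ to the periodic points. Fix $r>0$, possibly an integer, and an integer $k>r$. Let $G$ be a nonempty union of gaps, invariant under $H$ and $V$, all of whose ends have index greater than $r$. Let $\mathcal E$ be the Banach space of functions that vanish off $G$, are $C^k$ on $G$, and have

$$\|u\|_{\mathcal E}=\max_{j\le k}\sup_G d^{\,j-r}|u^{(j)}|<\infty.$$

**Lemma 4.** (i) *For every integer $\ell\ge1$ there is an odd $u\in\mathcal E$ with*

$$\|u\|_{L^2}=1,\qquad\|u\|_{\mathcal E}\le C\ell^{k+1},\qquad\sup|Au|\le C_M\ell^{-M}\ \text{ for every }M,$$

*where the constants do not depend on $\ell$.*

(ii) *If $G$ contains every gap, the odd solutions $u\in\mathcal E$ of $Au=0$ form an infinite-dimensional space.*

**Proof.** *Step 1: the equation without $R$.* The operators $S$, $J$ and $T^{\pm1}$ are bounded on $\mathcal E$. If $f\in\mathcal E$ vanishes on a fixed neighborhood of the attracting points, then

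$$\|T^if\|_{\mathcal E}\le C\vartheta^i\|f\|_{\mathcal E},\qquad i\ge0. \tag{A.8}$$

Indeed, after a fixed number of steps the support is close to the repelling points. By Sternberg (1957), each such point $e$ has a smooth local coordinate $z$ in which $F(z)=\lambda z$. For $f$ supported in this chart, (A.5) gives

$$T^{ql}f(z)=\lambda^{-\sigma(e)l}\exp\Big[\sum_{i=0}^{l-1}\{\log c_q(\lambda^iz)-\log c_q(0)\}\Big]f(\lambda^lz).$$

On the support, $\lambda^lz$ is bounded. The sum and its images under powers of $z\,d/dz$ are therefore bounded by geometric series, uniformly in $l$. In the chart the norm of $\mathcal E$ is equivalent to $\max_{j\le k}\sup|z|^{-r}|(z\,d/dz)^jf|$. Hence $\|T^{ql}f\|_{\mathcal E}\le C\lambda^{(r-\sigma(e))l}\|f\|_{\mathcal E}$, which proves (A.8). The same bound holds for $T^{-i}f$ if $f$ vanishes near the repelling points.

Let $\chi$ be smooth, equal to one near the attracting points and zero near the repelling points. Put

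$$\Gamma_0f=\sum_{i\ge0}T^i\{(1-\chi)f\}-\sum_{i\ge1}T^{-i}(\chi f),\qquad\Gamma=\tfrac12(1-J)\Gamma_0.$$

These operators are bounded on $\mathcal E$, and $(1-T)\Gamma_0=1$. If $v-Tv=f$ and $Sf=f$, applying $S$ gives $Sv-Jv=f$. Adding the two equations gives $(1+S)(v-Jv)=2f$. Thus $\Gamma f$ is odd, and $(1+S)\Gamma f=f$ whenever $Sf=f$.

Choose a point of $G$ that is fixed by none of the maps $VB^i$. Its images accumulate only at periodic points. It therefore lies in a small closed interval $I_0\subset G$ that is disjoint from $B^iI_0$ for $i\ne0$ and from $VB^iI_0$ for all $i$. For smooth $\zeta$ supported in $I_0$, put

$$u^\zeta=(1-J)\sum_{i\in\mathbb Z}T^i\zeta.$$

This function is odd, equals $\zeta$ on $I_0$, and satisfies $(1+S)u^\zeta=0$ and $\|u^\zeta\|_{\mathcal E}\le C|\zeta|_k$. Only a bounded number of terms of $\Gamma_0f$ are nonzero on $I_0\cup VI_0$, so

$$\sup_{I_0}|\Gamma f|\le C\sup|f|. \tag{A.9}$$

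*Step 2: splitting $R$.* For each gap $I=(e,e')\subset G$, fix $\xi_I\in C_c^\infty(I)$ with integral one. For odd $u\in\mathcal E$, define

$$\mu_I(\theta)=\int_Iu(z)\kappa(z,\theta)\,dz,\qquad \Phi(y,\theta)=\int_e^y\{u(z)\kappa(z,\theta)-\mu_I(\theta)\xi_I(z)\}\,dz\quad(y\in I),$$

with $\Phi(y,\theta)=0$ for $y\notin G$. Then $R=R_1+R_2$, where

$$R_1u(\theta)=\Phi(\theta,\theta)-\Phi(H\theta,\theta),\qquad R_2u(\theta)=\sum_I\mu_I(\theta)\int_{H\theta}^\theta\xi_I.$$

The function $\Phi$ vanishes at both ends of each gap, and $d\circ H\asymp d$. Therefore $R_1u$ vanishes off $G$, and $|(R_1u)^{(j)}|\le Cd^{\,r+1-j}\|u\|_{\mathcal E}$ for $j\le k+1$. By the Arzelà–Ascoli theorem, $R_1$ is compact into $\mathcal E$. The operator $R_2$ is bounded into every $C^j$, and

$$\sup|R_1u|\le C\|u\|_{L^2},\qquad\sup|R_2u|\le C\max_I\sup|\mu_I|. \tag{A.10}$$

Since $SR=R$, we may replace each $R_i$ by $(1+S)R_i/2$. This keeps all these properties and gives $SR_i=R_i$.

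*Step 3: proof of* (i). The operator $1+\Gamma R_1$ is Fredholm on the odd part of $\mathcal E$. Subject to a fixed finite number of linear conditions on $\zeta$, we can thus solve

$$u+\Gamma R_1u=u^\zeta,$$

with $u$ linear in $\zeta$ and $\|u\|_{\mathcal E}\le C|\zeta|_k$. Applying $1+S$ gives $(1+S)u+R_1u=0$, that is, $Lu=R_2u$. Restricting the equation to $I_0$ and using (A.9) and (A.10) gives $\|\zeta\|_{L^2}\le C\|u\|_{L^2}$.

Require also that $\int_Iu(z)e^{ijz}dz=0$ for $|j|\le\ell$ and every gap $I\subset G$. There are $O(\ell)$ conditions in all. They have a nonzero solution $\zeta$ in the span of $C\ell$ disjoint translates of a smooth bump of width $c_0/\ell$. On this span $|\zeta|_k\le C\ell^{k+1/2}\|\zeta\|_{L^2}$. Normalizing $u$ in $L^2$ therefore gives $\|u\|_{\mathcal E}\le C\ell^{k+1}$.

In $\mu_I$ we may now subtract from $\kappa(\cdot,\theta)$ its Fourier sum of degree $\ell$. Since $\kappa$ is smooth, $\sup|\mu_I|\le C_M\ell^{-M}$. The bound on $Au$ follows from (A.10), (A.4) and $Au(0)=0$.

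*Step 4: proof of* (ii). Using fixed cutoff functions, define a finite-rank operator $R_3$ into $C^\infty$ such that $R_3u$ and $R_2u$ have the same derivatives of order at most $k$ at every periodic point. Replace $R_3$ by $(1+S)R_3/2$, which keeps this property. Then

$$|(R_2u-R_3u)^{(j)}|\le Cd^{\,k+1-j}\|u\|_{\mathcal E},\qquad j\le k+1.$$

As $G$ contains every gap, $R_2-R_3$ is compact into $\mathcal E$. Solve the equation of Step 3 with $R_1+R_2-R_3$ in place of $R_1$. This gives $Lu=R_3u$, which vanishes under finitely many further conditions on $\zeta$. Then $Au=0$. The map $\zeta\mapsto u$ is injective, because $u$ determines $u^\zeta$. ∎

We need one elementary fact to return from the circle to the interval. Let $k=2\lceil s\rceil+1$, and let $u$ be odd, zero at the periodic points, and $C^k$ elsewhere. Then

$$|u^{(j)}|\le d^{\,s-j}\ \ (j\le k)\quad\Longrightarrow\quad u=u_g\ \text{ with }\ \|g\|_s\le C. \tag{A.11}$$

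To see this, write $s=l+\alpha$ with $0<\alpha\le1$. Bound $u^{(l)}(y)-u^{(l)}(z)$ by the mean value theorem if $|y-z|\le d(y)/2$, and by $d(y)^\alpha+d(z)^\alpha$ otherwise. This gives $\|u\|_s\le C$, which settles the claim away from $x=\pm1$. The points $0$ and $\pi$ are not periodic, so near them $u/\sin\theta$ is even and bounded in $C^{k-1}$. The operator $d/dx=-(\sin\theta)^{-1}d/d\theta$ takes even $C^{j+2}$ functions boundedly to even $C^j$ functions. Thus $g$ is bounded in $C^{\lceil s\rceil}$ near $\pm1$, and it extends to $\mathbb R$ with a comparable norm.

**Proof of Theorem 1.** Fix a non-integer $r>0$. Replacing $p$ by $p^{1+\tau}$ multiplies each $\sigma(e)+1$ by $1+\tau$. With Lemma 1, this shows that the hyperbolic laws for which $r$ is not an index are dense. By Lemmas 2 and 3, the set

$$\{P\text{ hyperbolic}:\sigma^*>r\}\cup\{P:\ P\text{ is }r\text{-regular}\}$$

is open and dense. The intersection of these sets over positive rational non-integers $r$ consists of regular laws. Together with Lemma 1, this proves (i).

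Part (ii) follows from Lemma 4(ii), with $r=s$ and $k=2\lceil s\rceil+1$, and (A.11).

For (iii), choose a non-integer $r\in(\sigma^*_+,s)$ that is not an index. If $g\in\mathcal N_s$, then $u_g\in\mathcal C^r$ and $Au_g=0$. Lemma 2 now gives finite dimension, and Lemma 3 gives the density of $\mathcal G_s$. Openness follows from Lemma 2, and $\mathcal N_s=\{0\}$ on $\mathcal G_s$ by definition. ∎

**Proof of Theorem 2.** Suppose $E[\exp(|Z|/\Lambda)|t,\tilde t]\le3$, and let $\mathbb E_l$ denote an average over $l$ independent copies. With probability at least $1-C/l$, all rectangles $O$ with sides parallel to the axes satisfy

$$|(\mathbb E_l-E)Z1\{(t,\tilde t)\in O\}|\le C\left\{\Big(\frac{P(O)\log l}{l}\Big)^{1/2}+\frac{\log l}{l}\right\}. \tag{A.12}$$

For the $O(l^4)$ rectangles with sides at the marginal $j/l$-quantiles, this is Bernstein's inequality and a union bound, applied to the positive and negative parts of $Z$. Any other rectangle lies between two of these whose probabilities differ by at most $4/l$.

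Apply (A.12) with $Z=Y$ to the primary sample, and with constant $Z$ to the validation sample. Since $s\ge1$, any $g$ with $\|g\|_s\le\Lambda$ can be written on $[-1,1]$ as $g(-1)+\int_{-1}^1g'(y)1\{x>y\}\,dy$ with $g'$ bounded. Let $\pi(I)=P(\tilde t\in I)$.

By (C4), with probability at least $1-C/N$, both averages in (2.4) are within $C[\nu\{\pi(I)+\nu\}]^{1/2}$ of their means, for all such $g$ and all $I$. On the same event $\widehat\pi(I)+\nu\asymp\pi(I)+\nu$. Hence $\Delta(\widehat m)\le\Delta(m)\le C\nu^{1/2}$. With $u=u_{\widehat m-m}$, this gives

$$\left|\int_{\arccos I}Au(\varphi)\sin\varphi\,d\varphi\right|\le C[\nu\{\pi(I)+\nu\}]^{1/2}\quad\text{for all intervals }I\subset[-1,1]. \tag{A.13}$$

Let $h=\nu^{1/(2s+3)}$. Let $K\in C_c^\infty(1,2)$ have integral one and vanishing moments of orders $1,\ldots,\lceil s\rceil$. Fix $\varphi_0\in[0,\pi/2]$; the range $[\pi/2,\pi]$ is symmetric. Put $y=\varphi_0+h$ and $K_h(\varphi)=h^{-1}K((\varphi-\varphi_0)/h)$.

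On $[y,y+h]$ we have $\sin\varphi\asymp y$. The corresponding interval for $\tilde t$ has probability $O(hy^2)$, and $K_h/\sin$ has total variation $O(1/(hy))$. Integration by parts and (A.13) give

$$\left|\int K_h\,Au\right|\le C\{(\nu/h)^{1/2}+\nu/h^2\}\le Ch^{s+1}.$$

Since $\|Au\|_{s+1}\le C$, this integral differs from $Au(\varphi_0)$ by $O(h^{s+1})$. Thus $\sup|Au|\le Ch^{s+1}$. The interpolation inequality for Hölder norms (Hörmander (1976, Theorem A.5)) gives

$$\|Au\|_{r+1}\le C(\sup|Au|)^{(s-r)/(s+1)}\|Au\|_{s+1}^{(r+1)/(s+1)}\le Ch^{s-r}.$$

By Lemma 2 and (A.2), the loss is at most $Ch^{2(s-r)}$. The loss is always bounded, so the exceptional event contributes $O(1/N)$. All constants are locally uniform in $P$. ∎

**Proof of Theorem 3.** The upper bounds follow from Theorem 2 by letting $r\downarrow\sigma^*_+$ through rationals, or from boundedness of the loss if $\sigma^*\ge s$.

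For the lower bound, let $Y\in\{-\Lambda,\Lambda\}$ have conditional mean $m(t)$, with $\|m\|_s\le\Lambda/2$. Then (C3) holds. The law of the validation sample does not depend on $m$. By (A.2), the Kullback–Leibler divergence between the laws of the data under $m$ and $m'$ is at most

$$CN\|Au_{m-m'}\|_{L^2}^2. \tag{A.14}$$

Put $h=N^{-1/(2s+3)}$.

Suppose first that $\sigma^*\le0$. Let $\chi$ be a smooth bump, and take of the order of $1/h$ functions $g_j(x)=c_0h^s\chi'((x-x_j)/h)$ with disjoint supports in $[-1/2,1/2]$. For small $c_0$, the sum of any subset of them has $\mathcal C^s$ norm at most $\Lambda/2$. By (A.3), $\|Au_{g_j}\|_{L^2}^2\le Ch^{2s+3}=C/N$, while $E[g_j^2(t)]\asymp h^{2s+1}$. Assouad's lemma (Tsybakov (2009, Theorem 2.12)) gives $\mathcal R_N(P)\ge c_0h^{2s}$.

Now suppose that $\sigma^*>0$. Fix $0<r<\min(s,\sigma^*)$ and $\epsilon>0$. Some gap has both of its end indices above $r$; let $G$ be the union of its images under the group generated by $H$ and $V$. Take $u$ from Lemma 4(i), with $k=2\lceil s\rceil+1$ and $\ell=\lceil N^\epsilon\rceil$.

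We remove the singularities of $u$ at scale $h$. Let $\chi\in C_c^\infty(-1,1)$ be even and equal to one on $[-1/2,1/2]$. Summing over the periodic points, define

$$\Psi(\theta)=\sum_e\chi\Big(\frac{\theta-e}{h}\Big)\int_e^\theta u,\qquad v=u-\Psi'.$$

Then $\Psi$ is even, and $v$ is odd and vanishes where $d<h/2$. The definition of $\mathcal E$ gives

$$\|v\|_{\mathcal E}\le C\ell^{k+1},\qquad\|\Psi\|_{L^2}\le C\ell^{k+1}h^{r+3/2},\qquad\|\Psi'\|_{L^2}\le C\ell^{k+1}h^{r+1/2}.$$

In particular, $|v^{(j)}|\le C\ell^{k+1}h^{r-s}d^{\,s-j}$ for $j\le k$. Also $\|v\|_{L^2}\to1$ if $\epsilon$ is small.

Let $\delta=c_0\ell^{-k-1}h^{s-r}$ with $c_0$ small. By (A.11), $\delta v=u_g$ for some $g$ with $\|g\|_s\le\Lambda/2$. Taking $M\ge1/(2\epsilon)$ in Lemma 4 and using (A.3), we get

$$\|Au_g\|_{L^2}\le C_M\ell^{-M}+Ch^{s+3/2}\le CN^{-1/2}.$$

By (A.14), the divergence between $m=g$ and $m=0$ is bounded. The two-point bound (Tsybakov (2009, Theorem 2.2)) and (A.2) show that $\mathcal R_N(P)$ is at least a positive multiple of

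$$\delta^2\asymp N^{-2(s-r)/(2s+3)-2(k+1)\epsilon}.$$

Let $\epsilon\downarrow0$, and then $r\uparrow\min(s,\sigma^*)$. ∎

**Proof of Corollary 1.** The statement on size follows from (A.12). For the power, it suffices to show that each $P\in\mathcal G_s$ is at a positive distance from $\mathcal K_0$ in the metric $\sup_O|P(O)-P'(O)|$.

Suppose that $P_j\in\mathcal K_0$ converge to $P$ in this metric. By compactness, a subsequence converges in $\mathcal P$, and hence in total variation, to a pair that defines the same law as $P$. Membership in $\mathcal G_s$ depends only on the law, so this pair lies in the open set $\mathcal G_s$. Then some $P_j$ lies in $\mathcal G_s$, which is disjoint from $\mathcal K_0$. This is a contradiction. ∎
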